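# DISTRIBUTION-FREE BREAKDOWN RESULTS FOR KERNEL DISCRIMINATION RULES

Claude

*Autonomous unpublished manuscript*

Suppose that at most $\varepsilon n$ arbitrary labelled points are added to a sample of size $n$, and that the discrimination rule with a continuous even kernel $k$ on $\mathbb R^d$ is computed from the enlarged sample. We show that its worst asymptotic excess over the Bayes probability of error is exactly $\min\{1,\omega(k)\varepsilon\}$, where $\omega(k)$ is the best constant in the weak maximum principle for $k$. We then minimize over the kernel. The ideal value $\omega=1$ is attained for $d=1$, is approached but not attained for $d=2$, and cannot be approached for $d\ge3$. For every kernel, $\sqrt6\,(3/4)^{d/2}n$ added points can drive the probability of error to one. For $d\ge12$ the infimum of $\omega$ over radial kernels is found exactly.

*Key words and phrases.* Nonparametric discrimination, kernel rule, contamination, breakdown point, maximum principle.

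## 1. Introduction and summary

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R^d\times\{1,\dots,M\}$, $M\ge2$. Write $\mu$ for the law of $X$, $p_i(x)=P\{Y=i\mid X=x\}$, and $L^*$ for the Bayes probability of error. The *kernel rule* assigns to $x$ a class with the largest vote

$$N_i(x)=\sum_{j:\,Y_j=i}k((X_j-x)/h_n).\tag{1}$$

With $B$ the closed unit ball, our standing conditions are

$$h_n\to0,\qquad nh_n^d\to\infty,\tag{2}$$

$$k\ge0\text{ is even and continuous},\qquad k(0)>0,\qquad\int\sup_{y\in x+B}k(y)\,dx<\infty.\tag{3}$$

Such a kernel is bounded and vanishes at infinity. For a finite measure $\lambda$, let $\|\lambda\|$ be its mass and $K\lambda(x)=\int k(x-y)\lambda(dy)$ its potential.

Devroye and Wagner (1980) proved that kernel rules with compactly supported kernels are Bayes risk consistent for every distribution (see also Spiegelman and Sacks (1980)). Devroye and Krzyżak (1989) covered the tails allowed in (3). Both proofs use the covering inequality

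$$\int\frac{k(z-x)}{K\lambda(x)}\,\lambda(dx)\le\gamma\qquad\text{for all }z\text{ and }\lambda,\tag{4}$$

which limits the total influence of a data point at $z$. Consistency requires only that $\gamma$ be finite. We ask how much damage this influence permits when some data points are false, and which kernel permits the least.

An *$\varepsilon$-contamination* appends at most $\varepsilon n$ pairs to the sample. They may be any measurable function of the sample. Let $g_n$ be the kernel rule computed from the enlarged sample, with ties broken in any measurable way, and let $L_n$ be its conditional probability of error on $(X,Y)$. Put

$$R(\varepsilon)=\limsup_n\ \sup E\{L_n\}-L^*,$$

the supremum being over $\varepsilon$-contaminations. The relevant constant is

$$\omega=\omega(k)=\sup\{K\lambda(z):\ z\in\mathbb R^d,\ \lambda\text{ finitely supported},\ K\lambda\le1\text{ on its support}\}.\tag{5}$$

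It measures how far a kernel density estimate can rise above its largest value at a data point. Clearly $1\le\omega\le\gamma$, and rescaling $k$ or its argument does not change $\omega$.

**THEOREM 1.** *If* (2) *and* (3) *hold, then for every distribution of $(X,Y)$ and every $\varepsilon>0$,*

$$R(\varepsilon)\le\min\{1,\omega(k)\varepsilon\}.$$

*There is a compactly supported $\mu$, depending only on $k$ and $\{h_n\}$, for which equality holds for all $\varepsilon$ when $Y\equiv1$.*

The rule therefore breaks down completely at $\varepsilon=1/\omega(k)$, even on a problem without noise. The dependence on the kernel is invisible under a density assumption: if $X$ has a density, then $R(\varepsilon)\le\varepsilon$ for every $k$.

In Section 3 we minimize $\omega(k)$. The infimum is $1$ if and only if $d\le2$, and it is never below $6^{-1/2}(4/3)^{d/2}$. To describe the best radial kernels, let $\Theta,\Theta'$ be independent and uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, and put

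$$W_s=E|\Theta-\Theta'|^{-s}=\frac{\Gamma(d/2)\,\Gamma(d-1-s)}{\Gamma((d-s)/2)\,\Gamma(d-1-s/2)},\qquad A_d=\max_{0\le s\le d-2}\frac1{W_s}.\tag{6}$$

For $d=2$ and for every $d\ge12$, the infimum over radial kernels is exactly $A_d$. It is approached, as $\eta\downarrow0$, by

$$k_\eta(x)=\exp\{-\eta(\log^+|x|)^2/2\}.\tag{7}$$

Breakdown under added observations goes back to Donoho and Huber (1983). Zhao and Wan (2023) give rates for robust kernel regression under poisoning, assuming a density and a Lipschitz regression function. The finiteness of (5) is the weak maximum principle of Ugaheri (1950). For $k=I_B$, Aldaz (2019) identified the best constant in (4), and in its weak-type version, as a kissing number. The exponential rate $(4/3)^{d/2}$ is familiar from separated sets in normed spaces (Arias-de-Reyna, Ball and Villa (1998)).

## 2. Development

The first lemma turns (5) into a comparison of masses. The duality behind it is classical in potential theory; see Ninomiya (1957), and Quinn and Verbitsky (2018) for the weak-type form. We give a proof because we need the exact constant in both directions.

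**LEMMA 1.** (a) *If $\sigma,\nu$ are finite measures and $K\sigma\le K\nu$ $\sigma$-almost everywhere, then $\|\sigma\|\le\omega\|\nu\|$.*

(b) *If $0<w<\omega$, there is a finitely supported probability measure $\pi$ with $wK\pi<k$ on its support.*

**PROOF OF LEMMA 1.** Let $F$ be a finite set and $f\ge0$ a function on $F$. Since $k\ge0$ and $k(0)>0$, the quantity $\int K\lambda\,d\lambda-2\int f\,d\lambda$ attains its minimum over measures on $F$. A minimizer $\lambda_f$ satisfies $K\lambda_f\ge f$ on $F$, with equality on its support.

If $\sigma$ has finite support $F$, take $f=1$. Then $K\lambda_1\le\omega$ everywhere, so

$$\|\sigma\|\le\int K\lambda_1\,d\sigma=\int K\sigma\,d\lambda_1\le\int K\nu\,d\lambda_1=\int K\lambda_1\,d\nu\le\omega\|\nu\|.$$

In general we may assume $\|\sigma\|=1$. Let $\sigma_N$ be the empirical measure of a sample $Z_1,\dots,Z_N$ from $\sigma$. For $\delta>0$ let $F_N=\{K\sigma_N\le(1+\delta)K\nu\}$. The finite case, applied to the restriction of $\sigma_N$ to $F_N$, gives $\sigma_N(F_N)\le(1+\delta)\omega\|\nu\|$. Almost surely $K\sigma_N(Z_1)\to K\sigma(Z_1)\in(0,K\nu(Z_1)]$. Hence $E\sigma_N(F_N)=P\{Z_1\in F_N\}\to1$, and (a) follows.

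For (b), choose by translation a measure $\lambda$ with $K\lambda\le1$ on its finite support $F$ and $K\lambda(0)>w$. Taking $f=k$ gives

$$\|\lambda_k\|\ge\int K\lambda\,d\lambda_k=\int K\lambda_k\,d\lambda\ge K\lambda(0)>w.$$

Thus $\pi=\lambda_k/\|\lambda_k\|$ has the required property. ∎

Write $K_n$ for the potential with kernel $k(\cdot/h_n)$.

**LEMMA 2.** *For every class $i$ and every Borel function $f:\mathbb R^d\to[0,1]$,*

$$\frac{N_i(X)}{nK_n\mu(X)}\to p_i(X),\qquad\frac{K_n(f\mu)(X)}{K_n\mu(X)}\to f(X)\qquad\text{in probability}.$$

**PROOF OF LEMMA 2.** We use two known consequences of (2) and (3). First, $nK_n\mu(X)\to\infty$ in probability (Devroye and Wagner (1980), Lemma 3). Second, for bounded responses $Z_j$ with regression function $m$, the kernel regression estimate satisfies $E|m_n(X)-m(X)|\to0$ (Devroye and Krzyżak (1989)).

For $0\le Z_j\le1$ put

$$T_n=\sum_jZ_jk((X_j-X)/h_n)\big/\big(nK_n\mu(X)\big).$$

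Given $X$, this has mean $K_n(m\mu)(X)/K_n\mu(X)$ and variance at most $\sup k/(nK_n\mu(X))$. So $T_n$ minus its conditional mean tends to zero in probability. For $Z_j=1$ this gives $T_n\to1$. Multiplying by $m_n(X)$ shows that $T_n\to m(X)$ for general responses. Now take $Z_j=I_{[Y_j=i]}$ and $Z_j=f(X_j)$. ∎

**PROOF OF THEOREM 1.** *The inequality.* With $\Delta_i=\max_lp_l-p_i$, we have

$$L_n-L^*=\sum_i\int_{\{g_n=i\}}\Delta_i\,d\mu.$$

Fix $0<\delta<1$. Using the uncontaminated votes (1), define

$$G_i=\{x:\ \max_lN_l(x)-N_i(x)\ge(1-\delta)nK_n(\Delta_i\mu)(x)\}.$$

Lemma 2 gives $E\int_{G_i^c}\Delta_i\,d\mu\to0$, and this term does not involve the contamination.

Let $\nu_i$ count the added points with label $i$, and let $\sigma_i$ be the restriction of $\Delta_i\mu$ to $G_i\cap\{g_n=i\}$. On that set class $i$ wins, so

$$K_n\nu_i\ge\max_lN_l-N_i\ge(1-\delta)nK_n(\Delta_i\mu)\ge(1-\delta)nK_n\sigma_i.\tag{8}$$

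By Lemma 1(a), $(1-\delta)n\|\sigma_i\|\le\omega\|\nu_i\|$. Since $\sum_i\|\nu_i\|\le\varepsilon n$, we obtain $R(\varepsilon)\le\omega\varepsilon/(1-\delta)$. Let $\delta\downarrow0$.

*The extremal distribution.* Normalize so that $k\le1$. Take $0<w_j<\omega$ with $w_j\to\omega$, and corresponding measures $\pi_j$ from Lemma 1(b). After splitting each atom into two nearby ones, we may assume that all atoms have mass at most $1/2$. Let $F_j$ be the support of $\pi_j$ and $D_j=\max_{a\in F_j}|a|$. By continuity there is $0<\delta_j\le1$ with

$$\frac{k(a+u)}{w_j}\ge\sum_{b\in F_j}\pi_j\{b\}\sup_{|v|\le2\delta_j}k(a-b+v)+3\delta_j\qquad(a\in F_j,\ |u|\le\delta_j).\tag{9}$$

Let the $\xi_j$ be independent with laws $\pi_j$, and set

$$X=\sum_{j\ge1}r_j\xi_j,\qquad r_j=h_{n_j},$$

where $n_1<n_2<\cdots$ are chosen as follows. Once $n_1,\dots,n_{j-1}$ are fixed, $S_j=\sum_{l<j}r_l\xi_l$ takes finitely many values $c$, with probabilities $q_c$. Let $\bar q_j$ be the smallest of these probabilities. Take $n_j$ so large that

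- $r_jD_j\le2^{-j}\delta_lr_l$ for all $l<j$;
- the balls $c+r_j(D_j+\delta_j)B$ are disjoint, and $k((x-y)/r_j)\le\delta_j\bar q_j$ when $x,y$ lie in different balls;
- $n_j\bar q_j\delta_j^2\ge j$.

The first condition gives $|X-S_j-r_j\xi_j|\le\delta_jr_j$. By the second, $S_{j+1}$ determines $(S_j,\xi_j)$, so the values of $S_j$ have probabilities $q_c\le2^{1-j}$. For $n=n_j$ and $x=c+r_j(a+u)$, with $a\in F_j$ and $|u|\le\delta_j$, it follows from (9) that

$$K_n\mu(x)\le q_c\,\{k(a+u)/w_j-2\delta_j\}.\tag{10}$$

Choose a set $C$ of values of $S_j$ with

$$\min\{1,w_j\varepsilon\}-2^{1-j}\le\sum_{c\in C}q_c\le w_j\varepsilon.$$

For each $c\in C$, append $\lfloor nq_c/w_j\rfloor$ copies of $(c,2)$. This is an $\varepsilon$-contamination.

At a point $x$ as above with $c\in C$, the vote for class 2 is at least $nq_ck(a+u)/w_j-1$. By (10) it exceeds $EN_1(x)$ by at least $2nq_c\delta_j-1\ge nq_c\delta_j$. Also $\operatorname{Var}N_1(x)\le EN_1(x)\le nq_c/w_j$. By Chebyshev's inequality, class 2 wins strictly at $x$ with probability at least $1-1/(jw_j)$. Since $Y\equiv1$, we conclude that $\liminf_jE\{L_{n_j}\}\ge\min\{1,\omega\varepsilon\}$. ∎

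**REMARK 1.** If $\mu$ has a density $f$, then $h_n^{-d}K_n(\Delta_i\mu)\to\Delta_if\int k$ in $L_1$. We may therefore add the condition $K_n(\Delta_i\mu)\ge(1-\delta)h_n^d\Delta_if\int k$ to the definition of $G_i$. Integrating (8) with respect to Lebesgue measure then gives $(1-\delta)^2n\|\sigma_i\|\le\|\nu_i\|$. Hence $R(\varepsilon)\le\varepsilon$.

**REMARK 2.** Theorem 1 also holds for $k=I_B$. Here $\omega$ is the largest number $\tau$ of points of $B$ with mutual distances greater than one. Indeed, counting measure on such points shows that $\omega\ge\tau$. For the converse, cover $B\cap\operatorname{supp}\lambda$ by unit balls centered at a maximal separated subset. Continuity was needed only at the points $a$ and $a-b$ in the construction, and it holds there for a slightly shrunken extremal configuration. For $d=1,2,3$ one has $\tau=2,5,12$ (see Aldaz (2019)).

## 3. The most resistant kernels

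Lemma 3 will give lower bounds for all kernels. Lemma 4 will give upper bounds for the kernels (7).

Let $U$ be uniform on $B$, let $e$ be a unit vector, and put $T=|e-U|$. For $q=d-s>0$, polar coordinates about $e$ give

$$V_s=ET^{-s}=\frac dq\,E(2\Theta\cdot e)_+^q=\frac{d+q}{2q}\,\frac{\Gamma(1+d/2)\,\Gamma(1+q)}{\Gamma(1+q/2)\,\Gamma(1+(d+q)/2)}.\tag{11}$$

**LEMMA 3.** *For each $k$ satisfying* (3) *there is a bounded nonincreasing function $\Phi\ge0$ on $(0,\infty)$ such that $0<\int_0^\infty\Phi(r)r^{s-1}dr<\infty$ for $0<s<d$, and*

$$\Phi(r)\le\omega\,E\Phi(rT),\qquad r>0.\tag{12}$$

**PROOF OF LEMMA 3.** Among any $j$ points $x_1,\dots,x_j$ there is one, $x_i$, with

$$j\,k(x_i)\le\omega\sum_{l\le j}k(x_i-x_l).$$

Otherwise their counting measure would have potential at most $tk$ on its support for some $t<j/\omega$. This contradicts Lemma 1(a), with $\nu$ a mass $t$ at the origin.

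Starting from $N$ points, remove such a point repeatedly, and number the points in reverse order of removal. Summation gives

$$\sum_{l\le j\le N}\min\{k(x_l),k(x_j)\}\le\sum_{j\le N}j\,k(x_j)\le\omega\sum_{l\le j\le N}k(x_j-x_l).$$

The two outer sums do not depend on the numbering. Apply this to a random sample, take expectations, and let $N\to\infty$. For independent identically distributed $Z,Z'$ we get

$$E\min\{k(Z),k(Z')\}\le\omega\,Ek(Z-Z').\tag{13}$$

Let $\phi(|x|)$ be the symmetric decreasing rearrangement of $k$. Given $r$, choose a set $S$ with the volume of $rB$ and $\{k>\phi(r)\}\subset S\subset\{k\ge\phi(r)\}$. Let $Z$ be uniform on $S$. Then $k(Z)$ has the law of $\phi(r|U|)$.

Riesz's inequality states that $\iint f(x)g(x-y)h(y)\,dx\,dy$ does not decrease when the nonnegative functions $f,g,h$ are replaced by their symmetric decreasing rearrangements (Lieb and Loss (2001), Theorem 3.7). With $U'$ an independent copy of $U$ and $H=\max\{|U|,|U'|\}$, it turns (13) into

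$$E\phi(rH)\le\omega\,E\phi(r|U-U'|).$$

Given $H$, one of $U,U'$ is uniform on the sphere of radius $H$ and the other is independently uniform inside it. Thus $|U-U'|$ has the law of $HT$, with independent factors, and $\Phi(r)=E\phi(rH)$ satisfies (12). Finally,

$$\int_0^\infty\Phi(r)r^{s-1}dr=EH^{-s}\int_0^\infty\phi(r)r^{s-1}dr,$$

which is positive and finite because $k$ is nonzero, bounded and integrable. ∎

Put $c_d=\min\{1/A_d,\,4/(d+2)\}$. Weighted energies like the next one occur in boundary regularity theory; see Eilertsen (2000). We need an explicit constant for positive measures.

**LEMMA 4.** *Let $d\ge2$ and $0\le s\le d-2$. Every probability measure $\pi$ with compact support in $\mathbb R^d\setminus\{0\}$ satisfies*

$$\iint\frac{\pi(dx)\pi(dy)}{|x|^{s+2}|x-y|^s}\ge c_d\int\frac{\pi(dx)}{|x|^{s+2}}\int\frac{\pi(dy)}{|y|^s}.\tag{14}$$

**PROOF OF LEMMA 4.** The case $s=0$ is trivial, so let $p=s/2>0$ and $d\ge3$. Write

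$$z=\frac{2|x||y|}{|x|^2+|y|^2},\qquad t=\frac{x\cdot y}{|x||y|},\qquad\text{so that}\quad|x-y|^2=(|x|^2+|y|^2)(1-zt).$$

The kernel $z=2|x||y|\int_0^\infty e^{-u|x|^2}e^{-u|y|^2}du$ is positive semidefinite. So is $C_l(t)$, where $C_l$ is the Gegenbauer polynomial of degree $l$ and index $d/2-1$ (Schoenberg (1942)).

Let $F$ denote the hypergeometric function. The classical identities used below are in Andrews, Askey and Roy (1999). Expanding each power of $t$ in Gegenbauer polynomials gives, for $0\le z<1$,

$$(1-zt)^{-p}=\sum_{l\ge0}a_l(z)C_l(t),\qquad a_l(z)=\frac{(p)_l}{(d/2-1)_l}\Big(\frac z2\Big)^lF\Big(\frac{l+p+1}2,\frac{l+p}2;l+\frac d2;z^2\Big).$$

When $0<a,b<c$, Gauss's continued fraction

$$\frac{F(a,b+1;c+1;u)}{F(a,b;c;u)}=1/(1-\beta_1u/(1-\beta_2u/\cdots))$$

has all $\beta_j>0$. This ratio therefore has nonnegative Taylor coefficients. They are dominated by those of the numerator, so the series converges for $|u|<1$. It follows that $a_{l+1}(z)/(za_l(z))$ is a power series with nonnegative coefficients. By multiplication, the same is true of $a_l(z)/(za_0(z))$ for every $l\ge1$.

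Sums, products and limits of positive semidefinite kernels are positive semidefinite. For $0<\theta<1$, this applies to the continuous kernel

$$\frac1z\left\{\frac{(1-\theta zt)^{-p}}{a_0(\theta z)}-1\right\}=\sum_{l\ge1}\frac{a_l(\theta z)}{za_0(\theta z)}\,C_l(t).$$

Integrate it against $\nu\times\nu$, where $\nu(dx)=|x|^{-s-1}\pi(dx)$. We have $1-\theta zt\ge\theta(1-zt)$, and $a_0\ge1$ is continuous on $[0,1]$. Letting $\theta\uparrow1$ therefore yields

$$\iint\frac{(1-zt)^{-p}}{za_0(z)}\,d\nu\,d\nu\ge\iint\frac1z\,d\nu\,d\nu=\int\frac{\pi(dx)}{|x|^{s+2}}\int\frac{\pi(dy)}{|y|^s}.$$

Put $v=\min\{|x|^2/|y|^2,|y|^2/|x|^2\}$, so that $z=2\sqrt v/(1+v)$. After symmetrization in $x$ and $y$, the left side of (14) equals

$$\iint\frac{1+v^{p+1}}{(1+v)^{p+1}}\,\frac{(1-zt)^{-p}}z\,d\nu\,d\nu.$$

With $f(v)=(1+v)^{-p}a_0(z)$, it thus suffices to prove

$$f(v)(1+v^{p+1})\ge c_d(1+v),\qquad0<v\le1.\tag{15}$$

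The quadratic transformation and Euler's integral give

$$f(v)=F(p,p+1-d/2;d/2;v)=E(1-v\zeta)^{(d-s-2)/2},$$

where $\zeta$ has the beta distribution with parameters $p$ and $d/2-p$. In particular $f(0)=1$ and $f(1)=W_s$. We claim that

$$f(v)\ge c_d\{1+p(1-v)/2\}.\tag{16}$$

If $s\le d-4$, then $f$ is convex and a beta integral gives $f'(1)=-pW_s/2$. The tangent at $1$ gives (16). If $s>d-4$, then $f$ is concave, and (16) holds at both endpoints because $W_s\ge c_d$ and $1+p/2\le(d+2)/4$.

It remains to check that $\{1+p(1-v)/2\}(1+v^{p+1})\ge1+v$. For $v=e^{-2u}$ this reads

$$p\sinh u\,\cosh((p+1)u)\ge\sinh(pu),$$

which follows from $\sinh(pu)\le pu\cosh(pu)$. This proves (15). ∎

**THEOREM 2.** *Let $k$ range over the kernels satisfying* (3).

(i) *If $d=1$ and $k$ is convex on $[0,\infty)$, then $\omega(k)=1$.*

(ii) *If $d\ge2$, then $\omega(k)>1$ and $\omega(k)\ge6^{-1/2}(4/3)^{d/2}$. If $d\ge3$, then $\inf_k\omega(k)>1$.*

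(iii) *If $d\ge2$ and $k$ is radial, then $\omega(k)\ge A_d$.*

(iv) *If $d\ge2$, the kernels* (7) *satisfy*

$$\limsup_{\eta\downarrow0}\omega(k_\eta)\le\max\{A_d,(d+2)/4\}.$$

*In particular, $\omega(k_\eta)\to1$ for $d=2$. For $d\ge12$, $\omega(k_\eta)\to A_d$, which is the infimum over all radial kernels.*

**PROOF OF THEOREM 2.** (i) This is the classical argument. The potential $K\lambda$ is convex between consecutive atoms and does not increase as one moves outward from the extreme atoms. Its maximum is therefore attained at an atom.

(ii) Multiplying (12) by $r^{s-1}$ and integrating gives

$$\omega\ge1/V_s,\qquad0<s<d.$$

For $d\ge3$, formula (11) gives $V_0=V_{d-2}=1$. Since $V_s$ is strictly convex in $s$, we have $V_s<1$ in between. Hence $\inf_k\omega(k)>1$.

For the exponential bound take $q=d/3$ in (11). Write $\Gamma(1+x)=\sqrt{2\pi x}\,(x/e)^xe^{J(x)}$, where Binet's function $J$ is convex. Then

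$$V_{2d/3}=\sqrt6\,(3/4)^{d/2}\exp\{J(d/2)+J(d/3)-J(d/6)-J(2d/3)\}\le\sqrt6\,(3/4)^{d/2}.$$

Finally, suppose that $d=2$ and $\omega=1$. For independent copies $T_j$ of $T$, (12) makes $\Phi(rT_1\cdots T_j)$ a bounded submartingale. The mean value property of the planar logarithm gives $E\log T=0$. The product $rT_1\cdots T_j$ thus exceeds any given level $b$ at some finite time, almost surely. Optional stopping gives $\Phi(r)\le\Phi(b)$, which tends to zero as $b\to\infty$. So $\Phi\equiv0$, a contradiction.

(iii) Write $k(x)=\phi(|x|)$. Apply Lemma 1(a) with $\sigma$ uniform on the sphere of radius $r$ and $\nu$ a suitable mass at the origin. This gives

$$\phi(r)\le\omega\,E\phi(r|\Theta-\Theta'|).\tag{17}$$

Integration against $r^{s-1}dr$ yields $1\le\omega W_s$ for $0<s\le d-2$. For $s=0$ this inequality is trivial.

(iv) Write $k_\eta(x)=\phi(|x|)$. The idea is that $\phi$ is nearly a power of $r$ over any fixed range of scales, since

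$$-\frac{d\log\phi(r)}{d\log r}=s(r):=\eta\log^+r.$$

Take a sequence $\eta\to0$ and finitely supported measures $\lambda=\lambda_\eta$ with $K\lambda\le1$ on their supports. Let $P=\max K\lambda$. Passing to a subsequence, assume that $P$ has a limit in $[0,\infty]$. We must show that this limit is at most $1/c_d$, and we may assume $P>1$ throughout.

For $|x|=r>1$,

$$r^2\Delta k_\eta(x)=\{s(r)^2-(d-2)s(r)-\eta\}\phi(r).$$

This is nonnegative when $s(r)\ge d-2+\sqrt\eta$. So $K\lambda$ is subharmonic where the distance $r$ to the support satisfies $s(r)>d-2+\sqrt\eta$. Since $K\lambda$ vanishes at infinity, it attains its maximum at a point whose distance $\rho$ from the support satisfies

$$s(\rho)\le d-2+\sqrt\eta.$$

Translate this point to the origin. As $P>1$, we have $\rho>0$.

Fix an integer $\Lambda\ge2$. One of the shells $\rho\Lambda^j\le|y|<\rho\Lambda^{j+1}$, $1\le j\le\Lambda$, contributes at most $P/\Lambda$ to $K\lambda(0)$. Let $\lambda'$ and $\lambda''$ be the parts of $\lambda$ inside and outside this shell. Then $\lambda'\ne0$ and

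$$K\lambda'(0)+K\lambda''(0)\ge(1-1/\Lambda)P.\tag{18}$$

If $|x|\le\rho\Lambda^j$ and $|y|=u\rho\Lambda^j$ with $u\ge\Lambda$, then $|x-y|\le(1+1/u)|y|$. For small $\eta$, uniformly in $u$,

$$\log\frac{k_\eta(y)}{k_\eta(x-y)}\le\frac{s(2|y|)}u\le\frac{s(\rho)+\eta\log(2\Lambda^\Lambda u)}u\le\frac d\Lambda.$$

Consequently

$$K\lambda''\ge e^{-d/\Lambda}K\lambda''(0)\qquad\text{on the support of }\lambda'.\tag{19}$$

Let $\pi_\eta$ be the image of $\lambda'/\|\lambda'\|$ under $x\mapsto x/\rho$. It is supported in $1\le|x|\le\Lambda^\Lambda$. Along a subsequence, $\pi_\eta\to\pi$ weakly and $s(\rho)\to s\in[0,d-2]$. Then $\phi(\rho r)/\phi(\rho)\to r^{-s}$ uniformly on compact subsets of $(0,\infty)$. A maximum is at least a weighted average, so

$$\frac{\max_{\operatorname{supp}\lambda'}K\lambda'}{K\lambda'(0)}\ge\frac{\iint|x|^{-s-2}\phi(\rho|x-y|)\,d\pi_\eta\,d\pi_\eta}{\int|x|^{-s-2}d\pi_\eta\ \int\phi(\rho|y|)\,d\pi_\eta}.$$

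Replacing $|x-y|$ by $\max\{|x-y|,\delta\}$ can only decrease the numerator. Do this, let $\eta\to0$, and then let $\delta\downarrow0$. By monotone convergence and Lemma 4, the lower limit of the left side is at least $c_d$.

Evaluate $K\lambda\le1$ at a point of $\operatorname{supp}\lambda'$ where $K\lambda'$ is largest. With (18) and (19), this gives

$$1\ge\big(\min\{c_d,e^{-d/\Lambda}\}-o(1)\big)(1-1/\Lambda)P.$$

Since $c_d\le1$, letting $\Lambda\to\infty$ proves (iv).

For the last assertions, note that $A_2=1$, and that for $d\ge12$

$$A_d\ge1/W_{d-6}=d(d+2)/48\ge(d+2)/4.\qquad∎$$

The infima are unchanged if compact support is required. Multiply $k$ by a continuous radial cutoff, with values in $[0,1]$, that equals one on a large ball. Measures admissible in (5) for the truncated kernel give uniformly bounded mass to unit cubes. By (3), restoring the tail changes their potentials by a uniformly small amount.

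In high dimension,

$$A_d\sim\frac{\sqrt6}4\,(4/3)^{d/2}.$$

Indeed, Stirling's formula gives this value for $1/W_{2d/3}$. The convex function $\log W_s$ has derivative $O(1/d)$ at $2d/3$ and second derivative of order $1/d$ nearby, so optimizing $s$ changes it by only $O(1/d)$. For the Gaussian kernel $e^{-|x|^2/2}$, Laplace's method applied to (17) at $r^2=2d/3$ gives $\omega\ge(\sqrt{15}/4-o(1))(4/3)^{d/2}$. For large $d$, the best radial kernels therefore withstand at least $\sqrt{5/2}-o(1)$ times as much contamination as the Gaussian.

Two gaps remain. For $3\le d\le11$ we have only placed the radial optimum between $A_d$ and $\max\{A_d,(d+2)/4\}$; for $d=3$ these are $2/(e\log2)=1.061\ldots$ and $1.25$. We also do not know whether a nonradial kernel can do better than $A_d$. By Theorem 2(ii), its gain is at most a factor $3/2+o(1)$.
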